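# An Inverse Ackermann Lower Bound for patch approximation of bicriteria mixed-integer problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ segment patches approximate the Pareto frontier of a bicriteria convex mixed-integer program with difference volume $\varepsilon/2$. Diessel's bound for reaching difference volume $\varepsilon$ is $O(n\,\alpha(n)\log(1/\varepsilon))$ solver calls, where $\alpha$ is the inverse Ackermann function. We ask whether it can be improved to $O(n)$.

For algorithms that use the solver as a black box, it cannot. If $n$ is large and $\varepsilon$ is small in terms of $n$, then $\Omega(n\,\alpha(n))$ calls are necessary in the worst case. This holds for randomized algorithms that output overlapping patches and optimize arbitrary functions over any fixed number of integer assignments per call. It also holds if $\varepsilon/2$ is replaced by $\varepsilon/C$ for a fixed $C$. A short complementary argument shows that $O(n\,\alpha(n))$ calls suffice when $n$ and $\varepsilon$ are given.

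**KEYWORDS** Bicriteria optimization, mixed-integer programming, patch complexity, oracle lower bounds, lower envelopes

**AMS CLASSIFICATION** 90C29, 90C11, 68Q17, 52C45

## 1. Motivation and Concepts

Diessel [1] compares the effort for approximating a Pareto frontier with the *segment patch complexity* $N(\varepsilon)$, the least number of segment patches that achieve difference volume $\varepsilon$. His bound exceeds $N(\varepsilon/2)$ by two factors. A logarithm comes from the greedy choice of patches. An inverse Ackermann factor appears because the lower envelope of $n$ segments can have $\Theta(n\alpha(n))$ pieces [2,3].

Remark 4.1 of [1] observes that these pieces must be paid for if the output patches may not overlap. This does not show that the frontier is hard to *find*. If an instance consists of $n$ crossing segments, a solver can return them one after another, however complicated their envelope is.

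We construct instances on which the pieces must be paid for anyway. They have an accurate approximation by $n$ patches, but a solver call reveals on average only a bounded number of its $\Theta(n\alpha(n))$ pieces to the required accuracy.

### 1.1. Related work

The closest lower bound on solver calls that we know is due to Daskalakis, Diakonikolas and Yannakakis [5]. For convex frontiers and weighted-sum calls, every algorithm loses a factor $\Omega(\log\log(1/\varepsilon))$ against the smallest representation. Constant-factor lower bounds on the size of point approximations computed by black-box algorithms appear in [6,7]. Later patch-based methods [8,9] treat more criteria and prove convergence. We are not aware of an earlier superlinear lower bound in terms of patch complexity when patches may overlap and calls may have arbitrary objectives.

**Techniques taken from the literature.** Our geometry follows the double induction of Hart and Sharir [2], as realized with segments by Wiernik and Sharir [3] and by Shor (see [4]). We add that every segment takes part in many equal-area copies of a *prescribed* line arrangement. Hiding the ranks of numbers is the subject of [10,11], and our random-scale argument for it resembles the local repetition lemma of [12]. We also use Rödl's nibble [13] and the counting of acyclic orientations by degrees (compare [14]). The versions needed here are proved in full.

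### 1.2. Motivation and goals for the construction

Our frontier has $m$ short pieces, called *wells*. Each candidate segment passes through $d\approx\alpha(n)/2$ wells, and $O(m/d)$ segments suffice to reach the bottom of all wells. The construction has to defeat two strategies for finding them.

- **Repeated improvement.** An algorithm may ask for a segment that beats the current record in many wells. We give each well many hidden depths, so that more than $d$ improvements are typically needed.
- **Simultaneous optimization.** One call can reach the bottom of one well by ordering the candidates by their depth in it. We shift the wells randomly, so that no order does this for many wells at once.

### 1.3. Results and Organization of this paper

Section 2 defines the model and Section 3 constructs the instances. Section 4 proves the lower bound, Main theorem 4.1. Section 5 shows that its order cannot be raised. Appendix A contains the geometric construction.

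## 2. The complexity of approximating with a black-box solver

### 2.1. Slices and patch complexity

We minimize two linear objectives over a compact mixed-integer set that is convex for each integer assignment. The image of one assignment in objective space is a *slice*, and $Z$ is the union of the slices. As in [1], the ideal point is $(0,0)$ and the nadir point is $(1,1)$.

A *segment patch* is a segment contained in $s+\mathbb R^2_{\ge0}$ for some slice $s$. For a set $A$, let $A_y$ be its monotone lower envelope, that is, the lower boundary of $A+\mathbb R^2_{\ge0}$, capped at 1. The *difference volume* is
$$\delta_{\rm vol}(Z,A)=\int_0^1\big(A_y(x)-Z_y(x)\big)\,dx .$$
We write $N(\varepsilon)$ for the least number of segment patches with difference volume at most $\varepsilon$.

Let $[k]=\{1,\dots,k\}$. Put $A_1(x)=2x$ and $A_{k+1}(x)=A_k^{(x)}(1)$, where the exponent denotes iteration. Then $\alpha(n)=\min\{k:A_k(k)\ge n\}$.

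### 2.2. Solver calls

**Definition 2.1 (Solver call).** A *call of width $c$* specifies a linear order on the sets of at most $c$ possible slices, including the empty set. Its *answer* is the first set all of whose slices occur in the instance. An *algorithm* makes adaptive, possibly randomized calls and builds its approximation from the returned slices.

This covers every program with $c$ copies of the integer variables and any number of copies of the continuous variables. Its objective and additional constraints may be arbitrary functions of the objective vectors. Indeed, such a program ranks sets of slices by their optimal value, with ties broken by a fixed rule. The programs in [1] have width 1.

The algorithm receives whole slices and has unlimited computing power. It does not see the constraints of the instance or by-products of the solver, such as dual bounds.

Our hard instances are subsets of one finite set of segments. Each is a mixed-integer linear program with one binary variable per segment, and we identify it with its set $\mathcal I$ of slices. The proof uses one property of calls.

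**Proposition 2.1 (Restriction).** *If $\mathcal I'\subseteq\mathcal I$ contains the answer to a call on $\mathcal I$, then the call has the same answer on $\mathcal I'$.*

This is immediate from the definition.

## 3. The hard instances

### 3.1. Segments that pass through many windows

Fix a list of $M\ge5$ nonvertical lines, called the *pattern*, an axis-parallel rectangle $R$, and a tolerance.

**Definition 3.1 (Window).** A *window* in a family of segments is the image of $R$ under an area-preserving affine map that preserves the upward vertical direction. It has $M$ *members*, one for each pattern line. In the coordinates of $R$, each member spans the $x$-range of $R$ and stays within the tolerance of its line. Every other segment lies strictly above the window wherever their $x$-ranges overlap.

**Lemma 3.1 (Many windows).** *For every pattern, rectangle, positive tolerance and $d\ge1$, there is a nonempty family of at most $A_{2d}(M)$ segments with windows such that:*

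- *the windows have disjoint $x$-ranges;*
- *each segment is a member of exactly $d$ windows;*
- *two windows share at most one member.*

The proof is in Appendix A. Placing several such families side by side preserves the three properties.

### 3.2. Depths that hide their ranks

Let $\nu,G\ge2$ and $X=2^{2G^\nu}$. Write the numbers $0,\dots,X-1$ as bit strings, most significant bit first. We draw *depths* $e_1<\dots<e_\nu$ as follows.

Choose *marks* $0=s_0<s_1<\dots<s_\nu$ with independent gaps, where $s_a-s_{a-1}$ is uniform in $[G^{\nu+1-a}]$. Choose a string, the *spine*, with ones at the marks and uniform bits elsewhere. The depth $e_a$ copies the spine before position $s_a$, has a zero there, and continues with fresh uniform bits.

The first $a$ marks and depths determine the set $\Sigma_a$ of strings that agree with the spine up to position $s_a$. This set contains all later depths and none of the first $a$.

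**Lemma 3.2 (Near symmetry).** *Condition on the first $a<\nu$ marks and depths. For functions $\varphi_{a+1},\dots,\varphi_\nu:\Sigma_a\to[0,1]$, permuting the functions changes $\mathbb E\prod_{j>a}\varphi_j(e_j)$ by at most*
$$\eta_0:=2\nu\sqrt{2^{\nu+1}/G}.$$

*Proof.* Let $\bar\varphi_j(z)$ be the mean of $\varphi_j$ over the strings with prefix $z$. Let $z_j$ be the prefix of $e_j$ of length $s_j$, and let $z$ be their common prefix of length $s_{a+1}-1$. The expectation equals $\mathbb E\prod_j\bar\varphi_j(z_j)$.

Along a uniform string of $\Sigma_a$, the values of $\bar\varphi_j$ form a martingale whose increments have total variance at most 1. Given the marks, $z_j$ is a uniform prefix conditioned on at most $\nu$ bits, which increases probabilities by a factor of at most $2^\nu$.

The interval $[s_{a+1},s_\nu]$ contains at most $2G^{\nu-a-1}$ positions, and its left end is uniform among $G^{\nu-a}$ values. It therefore contains a given position with probability at most $2/G$. Hence
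$$\mathbb E\big(\bar\varphi_j(z_j)-\bar\varphi_j(z)\big)^2\le 2^{\nu+1}/G .$$
So the expectation is within $\eta_0/2$ of the symmetric expression $\mathbb E\prod_j\bar\varphi_j(z)$. $\square$

### 3.3. The random instance

**Parameters.** Given integers $c,C\ge1$ and $d\ge240$, choose in this order:

| Parameter | Role |
|---|---|
| $\nu=4^{d+5}$ | depths per well |
| $D=d^d$ | density of the best segments |
| $F=(1800\,d^4D\nu^d)^2$ | slopes per well |
| $Q=5d^2F^3$ | last stage in Section 4 |
| $G$, the least integer with $2^\nu d(Q+1)\eta_0\le\frac1{200}$ | determines $X$ |
| $w=1/(200CF(d+1))$, $H=4X$, $S=2H/w$ | shape of the wells |
| $Y_0=Hd^2+(dS+F)X$, $Y=12d^2DY_0$ | range of vertical shifts |
| $K$, sufficiently large | multiplicity of each line |

Put $p=DY^{d-1}/(FK)$ and $\mu=K(\nu/Y)^{d-1}$.

Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ in Sections 3 and 4 refer to $K\to\infty$. They are uniform in the family of windows and in the algorithm. Each $o(1)$ below is at most $EK^{-1/E}$, where $E$, like all other constants, is bounded by a tower of exponentials of fixed height in $d+c+C$. Hence $K$ can be bounded by such a tower too.

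**Wells.** The pattern consists of $K$ copies of each line
$$y=b-(gS+i)x,\qquad g\in[d],\ i\in[F],\ b\in[Y+Y_0].$$
Thus $M=dF(Y+Y_0)K$. Let $R$ have $x$-range $[0,X+1]$ and contain these lines over that range with vertical margin 2. Let the tolerance be $1/(200C)$. Take side-by-side copies of the family in Lemma 3.1 and call its segments *candidates*.

A *well* is a window together with an index $g\in[d]$. Its members are the members of the window with this index, and the pair $(i,b)$ is their *label* in the well. Let $m$ be the number of wells. There are $m/d$ windows, each candidate lies in $d$ wells, and two wells share at most one member.

**Random choices.** The following choices are independent:

- each window gets a uniform *position* $(\xi,\zeta)\in[X]\times[Y]$;
- each well gets depths $e_1<\dots<e_\nu$ as in Section 3.2;
- each candidate is *open* with probability $p$.

The position and the depths are the *data* of a well. For a well with index $g$ put
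$$\zeta_g=\zeta+Hg^2+gS\xi,\qquad \Lambda(e)=\{(i,\ \zeta_g-e+i\xi):i\in[F]\}\quad(0\le e<X).$$
A member has *depth* $e$ if its label is in $\Lambda(e)$, and it has *class* $a$ if its depth is $e_a$. A candidate is *consistent* if it has a class in each of its wells. It is *present* if it is consistent and open.

A member of a well $B$ is *eligible* for $B$ if it has a class in all its other wells. Different members of $B$ have disjoint sets of other windows. They are therefore eligible independently, each with probability at most $(\nu/Y)^{d-1}$.

The *strip* of a window is the range $x=\xi+wu$ with $\frac12\le u\le d+\frac12$. On the strip, a member with index $g$ and depth $e$ has height
$$\zeta-Hu^2+H(u-g)^2-e \tag{1}$$
in the coordinates of $R$, up to an error of at most $\theta:=1/(100C)$.

**Embedding in objective space.** Scale and translate the axes so that all candidates and windows lie in $[\frac14,\frac34]\times(0,1)$. This multiplies areas by some $\Gamma>0$. Add $m/d+1$ segments at height 0 covering the parts of $[0,1]$ outside the strips, and one segment at height 1 over $[\frac14,\frac34]$.

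The instance $\mathcal I$ consists of these *auxiliary* segments and the present candidates, mapped by
$$(x,y)\mapsto(x,\ 1-x+\beta y)$$
with a small $\beta>0$. Its ideal point is $(0,0)$ and its nadir point is $(1,1)$.

### 3.4. Patch complexity of the instance

Call a candidate *perfect* if it has class $\nu$ in all its wells. Call the instance *good* if there is a set of present perfect candidates whose size, plus the number of wells it misses, is at most $40m/d$.

**Lemma 3.3 (A small cover exists).** *The instance is good with probability at least $9/10$.*

*Proof.* Put $\kappa=1/(6dD)=2dY_0/Y$ and $\Delta_0=FKY^{1-d}=D/p$. For all but a fraction $\kappa$ of the candidates, all $d$ labels satisfy $Y_0<b\le Y$. Each of these is perfect with probability exactly $Y^{-d}$. So the expected number of perfect candidates is at least $(1-\kappa)\Delta_0m/d$.

Regard the perfect candidates as edges of a hypergraph on the wells. Given the data of a well, its degree is a sum of independent indicators with total mean at most $\Delta_0$. Delete all edges at wells of degree above $\Delta=\lceil(1+\kappa)\Delta_0\rceil$. By Chebyshev's inequality this deletes $o(\Delta m)$ edges in expectation.

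Raise all degrees to $\Delta$ by attaching disjoint infinite hypertrees of dummy edges. In expectation at most $3\kappa\Delta m$ dummy edges touch wells. The result is $\Delta$-regular, and two vertices share at most one edge.

In rounds $j=0,\dots,\lceil\ln d\rceil-1$, activate each edge independently with probability $\mathrm e^{j(d-1)}/\Delta$. Select the activated edges whose vertices are all uncovered at the start of the round. An edge is ever activated with probability at most $D/\Delta\le p$. We can thus couple the choices so that all activated real edges are open.

We claim that any $s$ distinct vertices are all uncovered after $j$ rounds with probability $\mathrm e^{-js}+o(1)$. This is trivial for $j=0$. Let $U$ be a set of $s$ vertices that is uncovered after $j$ rounds, and let $L$ count the entirely uncovered edges meeting $U$.

There are $s\Delta-O(1)$ edges meeting $U$. All but $O(1)$ meet it in one vertex, and all but $O(\Delta)$ pairs of them are disjoint outside $U$. The induction hypothesis for $s+d-1$ and $s+2d-2$ vertices thus shows that $L/\Delta$ has conditional mean $s\,\mathrm e^{-j(d-1)}+o(1)$ and variance $o(1)$. So $U$ survives the next round with probability $\mathrm e^{-s}+o(1)$, which proves the claim.

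The expected number of selected real edges is therefore at most $\frac md\big(\sum_j\mathrm e^{-j}+o(1)\big)\le 2m/d$. The expected number of wells they miss is at most $(1/d+o(1))m+3\kappa Dm\le2m/d$. Markov's inequality finishes the proof. $\square$

A set of slices *solves* a well if it contains a member of class $\nu$.

**Lemma 3.4 (Difference volumes).** *For every sufficiently small $\varepsilon$ we can choose $\beta$ so that every good instance has two properties:*

1. *$N(\varepsilon/C)\le41m/d+2$;*
2. *every set of slices that solves fewer than $m/3$ wells has difference volume above $\varepsilon$.*

*Proof.* Let $\mathcal A\subseteq\mathcal I$ contain the auxiliary segments. Let $\operatorname{env}$ denote the ordinary lower envelope before the last map. For small $\beta$ all slices have negative slope. Outside its $x$-range, a slice affects the monotone envelope only within distance $\beta$ of its right end, and by at most $\beta$. So, as $\beta\to0$,
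$$\delta_{\rm vol}(Z,\mathcal A)=\beta\int_0^1(\operatorname{env}\mathcal A-\operatorname{env}\mathcal I)\,dx+O(\beta^2).$$
The integrand vanishes outside the strips. Define $\beta$ by $\varepsilon=\beta\Gamma wm/10$.

For the first claim, take the auxiliary segments and the set from the definition of a good instance. Add a deepest present member of each missed well, if there is one. By (1), the integral is at most $2\theta\,\Gamma wm=\Gamma wm/(50C)$, which suffices.

For the second claim we may add the auxiliary segments to the given set. At most $40m/d\le m/6$ wells have no present member of class $\nu$. So at least $m/2$ wells have such a member and are unsolved.

In such a well consider the range $|u-g|\le\frac14$. There $H(u-g')^2-H(u-g)^2\ge2X$ for all $g'\ne g$. By (1) and the margin of $R$, every chosen segment lies at least $1-2\theta$ above the missing member. The integral is thus at least $(1-2\theta)\Gamma wm/4>\Gamma wm/5$. $\square$

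## 4. Bounding the progress of an algorithm

Fix the random bits of an algorithm. We may assume that it makes exactly $T$ calls on every set of segments, and we call this its *run* on that set. A call *hits* a well if its answer contains a member of the well. The first $d$ hits of each well are *counted*.

### 4.1. Stages

We divide a run into boundedly many stages, separately for each well $B$. The *footprint* of $B$ consists of the labels $(i,b)$ with
$$(j-1)X\le b<(j+F+1)X,\qquad\text{where } j=\lfloor\zeta_g/X\rfloor .$$
It contains every $\Lambda(e)$ and has at most $F(F+2)X$ labels. As the position varies, at most $2Y/X$ footprints occur.

An *event* at $B$ consists of an eligible member $v$ and a counted hit of another well of $v$. It is a *signal* if the label of $v$ is in the footprint. Each member causes at most $d^2$ events at $B$, and each call causes at most $cd$.

The *stage* of call $t$ at $B$ is
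$$\min\Big\{Q,\ \Big\lfloor\frac{F}{\mu X}\cdot(\text{number of signals at $B$ before call }t)\Big\rfloor\Big\}.$$
This definition does not refer to the depths of $B$. Let $L_B$ be the largest number of signals from *consistent* members in one stage of the run on $\mathcal I$.

The consistent members of $B$ typically cause at most about $d^2\nu\mu F$ signals. The next lemma says that an algorithm cannot concentrate them in one stage.

**Lemma 4.1 (Signals are spread out).** *For large $K$,*
$$\sum_B\mathbb E L_B\le9\,d^2\nu\mu\sqrt F\,m .$$

*Proof.* We first treat an order of events that is fixed in advance. We then show that the actual order can be replaced by a small sample, which has too few possible values to adapt to the data.

*Step 1: a fixed order.* Let $q$ be a large multiple of $F$, independent of $K$, and put $\ell=2qX/F$. Call a word of labels *admissible* if each label occurs at most $3d^2q$ times. Given such a word $\sigma$, delete the letters outside the footprint of $B$. Let $\Phi_B(\sigma)$ be the largest number of letters from $\bigcup_a\Lambda(e_a)$ among at most $\ell$ consecutive remaining letters. We claim that for fixed $\sigma$,
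$$\mathbb E\,\Phi_B(\sigma)\le8d^2\nu q\sqrt F. \tag{2}$$

For each possible footprint, cut the remaining word into pieces of length $\ell$. Fix a depth $e$. For each piece $P$ of the actual footprint, let $n_P$ count its letters in $\Lambda(e)$. Then $\sum_Pn_P^2$ counts ordered pairs of such letters in a common piece.

Pairs with equal labels contribute at most $F(3d^2q)^2$. Two different labels lie in $\Lambda(e)$ for at most one of the $XY$ positions, since two lines meet at most once. Summing over all footprints gives
$$\mathbb E\sum_Pn_P^2\le9d^4q^2F+\frac1{XY}\cdot\frac{2Y}X\cdot3d^2qF(F+2)X\cdot\ell\le16d^4q^2F .$$
So $\mathbb E\max_Pn_P\le4d^2q\sqrt F$. Any $\ell$ consecutive letters meet at most two pieces, and the $\nu$ depths are independent of the position. This proves (2).

*Step 2: sampling.* Put each well into a set $\mathcal R$ with probability $\vartheta=(q/\mu)^{1/(d-1)}$, independently of everything else. A member of $B$ is *sampled for $B$* if all its other wells are in $\mathcal R$. For different members of $B$ these are independent events of probability $q/\mu$.

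Let $\sigma_B$ list the labels of the events of sampled members in order of time, with ties broken by a fixed order of the wells. Replace $\sigma_B$ by the empty word if it is not admissible, or if $B$ has more than twice the expected number of sampled members. Since $K/\mu$ is constant, every word has length $O(1)$.

Call $B$ *typical* if each label has at most $2\mu$ eligible members. By Chebyshev's inequality this has probability $1-o(1)$. As $L_B=O(\mu)$ always, atypical wells contribute $o(\mu m)$ to the sum.

Condition on the instance and the data, and let $B$ be typical. It has at most $2\mu d^2F(F+2)X$ signals, so stage $Q$ is never reached. Each stage therefore has at most $\mu X/F+cd$ signals. Consider a stage that attains $L_B$. By Chebyshev's inequality, the following hold except with probability $O(1/q)$, with a constant independent of $q$:

- the word $\sigma_B$ is not replaced;
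- the stage has at most $\ell$ sampled signals;
- at least $qL_B/\mu-q/2$ of them come from consistent members.

For large $q$ we conclude that
$$qL_B/\mu\le\mathbb E_{\mathcal R}\,\Phi_B(\sigma_B)+q. \tag{3}$$

*Step 3: counting samples.* Except with probability $\sqrt\vartheta=o(1)$, we have $|\mathcal R|\le\sqrt\vartheta m$. The family $(\sigma_B)_B$ is determined by three things:

- the set $\mathcal R$;
- the data and the number of counted hits of each well in $\mathcal R$;
- the relative order of any two hits that occur in a common word.

The first two have $\mathrm e^{o(m)}$ possible values. Given them, the third is an acyclic orientation of a graph with at most $d\sqrt\vartheta m$ vertices and $O(m)$ edges. An acyclic orientation is determined by its out-degrees, as one sees by repeatedly removing a sink. The number of out-degree sequences is at most $\binom{O(m)}{\lfloor d\sqrt\vartheta m\rfloor}=\mathrm e^{o(m)}$. Hence only $\mathrm e^{o(m)}$ families of words are possible.

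For each fixed family, $\sum_B\Phi_B(\sigma_B)$ is a sum of independent bounded terms, one per window. By Hoeffding's inequality and a union bound, the expected maximum over all these families exceeds the largest mean by $o(m)$. With (2) and (3), this gives
$$\sum_B\mathbb EL_B\le\mu m\big(8d^2\nu\sqrt F+1+o(1)\big).\qquad\square$$

A candidate is *exposed* in a run if it has two wells $B\ne B'$ such that some stage at $B$ contains counted hits of both. A candidate $v$ is *exceptional* if it is present and is exposed in the run on $\mathcal I\setminus\{v\}$.

**Corollary 4.1.** *The expected number of exceptional candidates is at most $m/(100d)$.*

*Proof.* At most $d$ stages at $B$ contain a counted hit of $B$. So at most $d\sum_BL_B$ consistent candidates are exposed in the run on $\mathcal I$.

The data and the run on $\mathcal I\setminus\{v\}$ are independent of whether $v$ is open. If $v$ is not open, this run is the run on $\mathcal I$. Hence
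$$\Pr[v\text{ exceptional}]\le\frac p{1-p}\Pr[v\text{ consistent and exposed in the run on }\mathcal I].$$
Summing over $v$ gives at most $18pd^3\nu\mu\sqrt Fm=18d^3D\nu^dm/\sqrt F=m/(100d)$. $\square$

### 4.2. Progress in a single well

Fix a well $B$. Let $\mathcal I_a$ be $\mathcal I$ without the members of $B$ of class above $a$. A member $u$ *triggers* in call $t$ of the run on $\mathcal I_a$ if that call would be answered differently on $\mathcal I_a\cup\{u\}$. Let $\operatorname{st}_a(e)$ be the first stage of this run in which an open eligible member of depth $e$ triggers, or $\infty$ if there is none.

The *chain* of $B$ starts at $a=0$. If exactly one $j>a$ minimizes $\operatorname{st}_a(e_j)$ and the minimum is finite, the chain moves to $j$. Otherwise it stops. Call $B$ *lucky* if its chain reaches $\nu$ within $d$ steps.

**Lemma 4.2 (Lucky wells are rare).** *Each well is lucky with probability at most $\frac1{32}+\frac1{200}$.*

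*Proof.* Condition on all positions, on the depths of the other wells, and on which nonmembers of $B$ are open. Fix a possible initial path of the chain that ends at $a<\nu$. Condition further on the first $a$ marks and depths of $B$, and on which members of these classes are open.

The runs on $\mathcal I_0,\dots,\mathcal I_a$ and their stages are now determined. For $e\in\Sigma_a$, the vector $(\operatorname{st}_0(e),\dots,\operatorname{st}_a(e))$ depends only on which members of depth $e$ are open. These vectors are independent of each other and of the remaining depths.

The event that the chain follows the path has two parts. One concerns the classes up to $a$ and is already determined. The other requires every class $j>a$ to trigger later than the winner in each earlier step. It imposes the same condition $\chi(e_j)$ on each of these classes.

If the first part holds, the probability of following the path and then moving to $j$ is
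$$\sum_{s=0}^Q\mathbb E\Big[\varphi_s(e_j)\prod_{j'>a,\ j'\ne j}\psi_s(e_{j'})\Big],$$
where $\varphi_s(e)=\Pr[\chi(e),\ \operatorname{st}_a(e)=s]$ and $\psi_s(e)=\Pr[\chi(e),\ \operatorname{st}_a(e)>s]$. By Lemma 3.2, these $\nu-a$ probabilities differ by at most $(Q+1)\eta_0$. They belong to disjoint events, so after averaging,
$$\Pr[\text{path, then }j]\le\frac{\Pr[\text{path}]}{\nu-a}+(Q+1)\eta_0 .$$

Compare this with the Markov chain that jumps from $a$ to a uniform element of $\{a+1,\dots,\nu\}$. Summed over the at most $2^\nu$ paths, the errors total at most $2^\nu d(Q+1)\eta_0\le1/200$.

Since $\frac1r\sum_{i=1}^ri^{-1/2}\le2(r+1)^{-1/2}$, each step of the Markov chain at most doubles the mean of $(\nu-a+1)^{-1/2}$. It therefore reaches $\nu$ within $d$ steps with probability at most $2^d/\sqrt\nu=1/32$. $\square$

### 4.3. Establishing the lower bound

**Proposition 4.1 (Wells solved by $T$ calls).** *The answers to $T$ calls of width $c$ solve at most $2c^2T+m/20$ wells in expectation.*

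*Proof.* There are at most $cdT$ hits, so at most $cT$ wells are hit more than $d$ times. Two candidates may share several wells only if those wells share two members, which is impossible. So at most $\binom c2T$ wells have two members in one answer. Let $B$ be a solved well that is of neither kind and is not lucky.

Consider a call $t$ in which the largest returned class of $B$ rises from $a$ to $j$, through the member $v$. This is the first call that returns $v$. By Proposition 2.1, the runs on $\mathcal I$, $\mathcal I\setminus\{v\}$ and $\mathcal I_a$ agree before $t$, and no present member of class above $a$ triggers before $t$. The answer to call $t$ lies in $\mathcal I_a\cup\{v\}$, so $v$ triggers in that call. Thus $j$ minimizes $\operatorname{st}_a(e_j)$.

If the minimizer were unique at each of these at most $d$ calls, $B$ would be lucky. So at one of them, a present member $u$ of another class above $a$ triggers in a call $t'\ge t$ of the same stage. We say that $B$ *blames* $v$.

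The run on $\mathcal I\setminus\{v\}$ must then hit $B$ in one of the calls $t,\dots,t'$. Otherwise its answers up to $t'$ would lie in $\mathcal I_a$. They would also be the answers on $\mathcal I_a$ and on $\mathcal I_a\cup\{u\}$, although $u$ triggers.

Let $t_B$ be the first such hit. It is counted, since $B$ has fewer than $d$ hits before $t$. The run agrees with the run on $\mathcal I_a$ before $t_B$, so $t$ and $t_B$ lie in the same stage at $B$.

Suppose two wells $B,B'$ blame the same $v$, with $t\le t_{B'}\le t_B$. Then both hits lie in one stage at $B$, so $v$ is exceptional. Hence each returned candidate is blamed at most once, except that an exceptional one may be blamed up to $d$ times.

By Corollary 4.1 and Lemma 4.2, the expected number of solved wells is at most
$$\Big(2c+\binom c2\Big)T+\Big(\frac1{100}+\frac1{32}+\frac1{200}\Big)m\le2c^2T+\frac m{20}.\qquad\square$$

**Main theorem 4.1 (Lower bound for all black-box algorithms).** *Let $c,C\ge1$ be integers, let $n$ be sufficiently large in terms of $c$ and $C$, and let $\varepsilon>0$ be sufficiently small in terms of $n$, $c$ and $C$. There is a distribution on scaled bicriteria mixed-integer linear programs, all with $N(\varepsilon/C)\le n$, with the following property. Every randomized algorithm that makes at most*
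$$10^{-4}\,n\,\alpha(n)/c^2$$
*calls of width $c$ reaches difference volume at most $\varepsilon$ with probability at most $1/3$.*

*Proof.* Put $d=\lfloor\alpha(n)/2\rfloor-1$. The pattern size $M$ is bounded by a tower of fixed height in $d+c+C$. So for large $n$ we have $M\le A_3(d)\le A_{2d+1}(2d)$. The family of Lemma 3.1 then has at most $A_{2d+1}(2d+1)<n$ segments, and hence at most $dn/M\le n/43$ windows.

Take enough copies that $n/86\le m/d\le n/43$. Then $41m/d+2\le n$ and $m\ge n\alpha(n)/200$. Use the random instance conditioned on being good. By Lemma 3.4, it satisfies $N(\varepsilon/C)\le n$.

The number of calls is at most $m/(40c^2)$. Before conditioning, the algorithm thus solves at most $m/10$ wells in expectation. It solves $m/3$ or more with probability at most $3/10$. By Lemma 3.3, conditioning raises this to at most $1/3$. Lemma 3.4 completes the proof. $\square$

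**Remark 4.1 (The two factors in [1]).** The theorem does not say that the product of both factors is necessary. Dominated volume is submodular, so a greedy algorithm that maximizes the exact gain in each call needs only $\lceil N(\varepsilon/2)\ln(2/\varepsilon)\rceil$ calls [15]. The theorem shows that the two factors cannot both be removed.

## 5. Tightness of the lower bound

We use the fact that the monotone lower envelope of $n$ segments has $O(n\alpha(n))$ pieces ([2]; [1, Corollary 3.1]).

**Proposition 5.1.** *Given $n$ and $\varepsilon$, a deterministic algorithm reaches difference volume at most $\varepsilon$ with $O(n\alpha(n))$ calls of width 1 on every instance with $N(\varepsilon/2)\le n$.*

*Proof.* Let $o$ be the capped monotone envelope of $n$ patches with difference volume at most $\varepsilon/2$. Its pieces are patches. Let $k=O(n\alpha(n))$ be a known bound on their number and put $\tau=\varepsilon/(228k)$.

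The *weight* of $J\subseteq[0,1]$ is the number of breakpoints of $o$ in $J$ plus $\frac1\tau\int_J(o-Z_y)$. The total weight is at most $115k$.

**Processing an interval.** Starting with $[0,1]$, we process $I=[a,b]$ as follows, with $h=28\tau/|I|$.

1. Find a patch over the left half of $I$ with minimal integral, and extend it to a line $\ell$.
2. Find a patch $s\le\ell+h$ over $[a,x_1]\subseteq I$ with maximal $x_1$.
3. Find the least right end $x_2$ of a patch $s'$ within $I$ with $\int(\ell-h-s')\ge\tau$ over its range. Put $x_2=b$ if there is none.

Let $x=\min\{x_1,x_2\}$. Every patch $s'$ within $[a,x]$ satisfies
$$\int(s-s')\le2h|I|+\tau=57\tau. \tag{4}$$
Obtain $[y,b]$ symmetrically from the right half. If $x\ge y$, declare $[a,x]$ and $[x,b]$ *finished*. Otherwise declare $[a,x]$ and $[y,b]$ finished, and process the nondegenerate parts of $[x,y]$ in the two halves. For each finished interval, output a patch over it with minimal integral.

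**Quality.** On a finished interval without an interior breakpoint, the output has integral at most that of $o$. The other finished intervals contain at most $2k$ pieces of $o$ in total. By (4), the difference volume is at most $\varepsilon/2+114k\tau=\varepsilon$.

**Number of calls.** Suppose the open left half of $I$ has weight below 1. Then $o$ is affine there and $\int|\ell-o|<2\tau$ over that half. An affine function satisfies $\max_{[0,2]}|\varphi|\le7\int_0^1|\varphi|$. So $|\ell-o|\le h$ on the whole part $[a,t]$ of $I$ covered by this piece of $o$.

It follows that $x_1\ge t$. Moreover, $x_2<t$ implies $\int_a^{x_2}(o-Z_y)\ge\tau$. Hence $x$ is at least the midpoint, and either $x=b$ or $(a,x]$ has weight at least 1. The same holds on the right.

Let $W$ be the weight of the interior of $I$. If some open half has weight below 1, then $I$ has at most one child, of weight at most $W-1$. Otherwise its children lie in two halves of weight at least 1 each. By induction, $I$ generates at most $\max\{1,3W-1\}$ intervals. Each costs at most eight calls. $\square$

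## 6. Conclusion and Future Work

For large $n$ and sufficiently small $\varepsilon$, both given, the worst-case number of black-box calls on instances with $N(\varepsilon/2)\le n$ is $\Theta(n\alpha(n))$. Randomization, overlapping output and a fixed number of copies of the model do not change this order. The instances are extremely large, so the result limits the guarantees that can be proved and makes no prediction about practical running times.

Two questions remain:

- Can the factor $1/c^2$ in Main theorem 4.1 be improved to $1/c$?
- Does the lower bound hold for the $\varepsilon$-indicator? Our windows have equal areas but very different heights.

## References

[1] Diessel E. An adaptive patch approximation algorithm for bicriteria convex mixed-integer problems. Optimization. 2022. doi:10.1080/02331934.2021.1939699. Numbering refers to the preprint of October 2020.

[2] Hart S, Sharir M. Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes. Combinatorica. 1986;6:151–177.

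[3] Wiernik A, Sharir M. Planar realizations of nonlinear Davenport–Schinzel sequences by segments. Discrete Comput Geom. 1988;3:15–47.

[4] Matoušek J. Lectures on Discrete Geometry. Springer; 2002.

[5] Daskalakis C, Diakonikolas I, Yannakakis M. How good is the Chord algorithm? arXiv:1309.7084.

[6] Vassilvitskii S, Yannakakis M. Efficiently computing succinct trade-off curves. Theor Comput Sci. 2005;348:334–356.

[7] Diakonikolas I, Yannakakis M. Small approximate Pareto sets for bi-objective shortest paths and other problems. arXiv:0805.2646.

[8] Eichfelder G, Warnow L. A hybrid patch decomposition approach to compute an enclosure for multi-objective mixed-integer convex optimization problems. Optimization Online; 2022.

[9] Lammel I, Küfer KH, Süss P. An approximation algorithm for multiobjective mixed-integer convex optimization. Math Meth Oper Res. 2024.

[10] Moran S, Snir M, Manber U. Applications of Ramsey's theorem to decision tree complexity. J ACM. 1985;32:938–949.

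[11] Gravin N, Sun E, Tang ZG. Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. arXiv:2204.01418.

[12] Feige U, Koren T, Tennenholtz M. Chasing ghosts: competing with stateful policies. SIAM J Comput. 2017;46.

[13] Rödl V. On a packing and covering problem. Eur J Combin. 1985;6:69–78.

[14] Manber U, Tompa M. The effect of number of Hamiltonian paths on the complexity of a vertex-coloring problem. SIAM J Comput. 1984;13.

[15] Nemhauser GL, Wolsey LA, Fisher ML. An analysis of approximations for maximizing submodular set functions I. Math Program. 1978;14:265–294.

## Appendix A. Construction of the windows

We prove Lemma 3.1. Using half of the tolerance for a perturbation, we may assume that the pattern lines $y=u_ix+b_i$ have slopes $u_1<\dots<u_M$. Define
$$f(0,r)=f(k,0)=M,\qquad f(k,r)=f(k,r-1)\cdot f\big(k-1,f(k,r-1)\big).$$

**Lemma A.1.** *Let $k,r\ge0$ and $\eta,\sigma>0$. Let $\ell_1,\dots,\ell_r$ be lines with slopes $0<\sigma_1<\dots<\sigma_r<\sigma$ that cross the interiors of the left and right sides of an axis-parallel rectangle $W$. Then there are segments, windows and $f(k,r)$ translates $W+t$, called ports, with these properties:*

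1. *Each port $W+t$ has $r$ members. They start at the $x$-coordinate of its left side, span it, and stay within $\eta$ of $\ell_1+t,\dots,\ell_r+t$ there.*
2. *Ports and windows have pairwise disjoint $x$-ranges, and any two share at most one member. Each segment is a member of one port and $k$ windows. It lies strictly above all others wherever the $x$-ranges overlap.*
3. *The ray of slope $\sigma$ from the lower right corner of a port passes strictly above all ports and windows to its right.*
4. *The ports form groups of $M$ consecutive ports with translation vectors $t_0+(\omega u_i,0)$, $i\in[M]$, where $\omega>0$ is the same for all groups.*

*Proof.* If $k=0$ or $r=0$, take one group with large $\omega$ and restrict the translated lines to their ports.

Otherwise we use induction on $k$ and, for fixed $k$, on $r$. Let $\mathcal S$ be the configuration for $(k,r-1)$, with $\sigma_r$ in place of $\sigma$. We have to add one segment to each port. We tilt the lines $\ell_r+t$ slightly, so that the lines of each group form a window far to the right.

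**Locations of the new windows.** Let $h_t$ be the intercept of $\ell_r+t$. By property 3, this line passes strictly above all ports and windows of $\mathcal S$ to the right of its port. In particular, $h_t$ decreases strictly from left to right. So the intercepts of different groups lie in disjoint intervals.

Number the groups $j=1,2,\dots$ by increasing intercepts. In group $j$ we have $h_t=o_j-\sigma_r\omega u_i$ for some constant $o_j$. Choose points $P_j=(j,y_j)$ successively so that the line $P_jP_{j+1}$ has its intercept strictly between the intervals of groups $j$ and $j+1$.

The intercept of any chord $P_jP_{j'}$ is a convex combination of those of the consecutive chords between its ends. Therefore, for $t$ in group $j$,
$$\text{the line through }(0,h_t)\text{ and }P_j\text{ passes strictly above every other }P_{j'}. \tag{5}$$

**The new windows.** For large $\rho$ put $\gamma_j=\sqrt{\rho j/(\sigma_r\omega)}$. The window of group $j$ is the image of $R$ under the area-preserving map
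$$(x,y)\mapsto\Big(\bar x,\ \sigma_r\bar x+o_j+(y_j-o_j)\frac{\bar x}{\rho j}+\frac y{\gamma_j}\Big),\qquad\bar x=\rho j+\gamma_jx .$$
If $t$ is the $i$-th port of the group, this map sends the $i$-th pattern line to
$$\ell^*_t(\bar x)=\sigma_r\bar x+h_t+(y_j-h_t)\frac{\bar x}{\rho j}+\frac{b_i}{\gamma_j}.$$

Let $\rho\to\infty$. On bounded sets, $\ell^*_t$ tends to $\ell_r+t$. In the coordinates $(\bar x/\rho,\ y-\sigma_r\bar x)$, it tends to the line in (5), while the window of group $j$ shrinks to $P_j$. Any two of the lines in (5) cross. Hence for large $\rho$:

- the lines $\ell^*_t$ have distinct slopes in $(0,\sigma)$;
- $\ell^*_t$ is within $\eta/2$ of $\ell_r+t$ on its port;
- $\ell^*_t$ passes strictly above all old and new ports and windows to the right of its port, except its own new window;
- the new windows have disjoint $x$-ranges and lie to the right of $\mathcal S$;
- the rays of slope $\sigma$ from the ports pass strictly above the new windows.

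**Giving the new segments further windows.** Choose a rectangle $W^*$ that contains $\mathcal S$ and the new windows in its interior, and whose left and right sides all $\ell^*_t$ cross in their interiors. Apply the lemma for $k-1$ to these $f(k,r-1)$ lines, with $W^*$, $\sigma$ and a very small accuracy $\eta^*$.

Put a translate of $\mathcal S$ and of the new windows into each resulting large port. Shorten the member that belongs to $\ell^*_t$ so that it starts at the corresponding small port. Then discard the large ports. This leaves $f(k,r)$ ports.

If $\eta^*$ is small enough, the strict inequalities above persist and the new windows meet the tolerance. Properties 1 and 4 follow. Each long segment is a member of one new window and of $k-1$ windows of the outer configuration. It passes above all other large ports and hence above their contents. The segments of a copy of $\mathcal S$ stay inside their large port.

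Next we check common members. A small port has only one long member, and a window of $\mathcal S$ has none. Different new windows have disjoint sets of members. A new window and an outer window share at most one member, because all members of the new window belong to one large port. The remaining pairs are covered by induction. This proves property 2.

Within one copy, property 3 follows from $\sigma>\sigma_r$ and the last item above. A ray of slope $\sigma>0$ that starts inside a large port lies above the ray from that port's lower right corner. This gives property 3 beyond the copy. $\square$

**Bounding the size.** Apply Lemma A.1 with $k=d$ and $r=1$, and discard the ports. This gives the family of Lemma 3.1 with $f(d,1)$ segments.

Put $\phi_k(x)=xf(k,x)$. Then $\phi_0(x)=Mx$ and $\phi_k(x)=x\,\phi_{k-1}^{(x)}(M)$. For $x\ge M\ge5$ we have $\phi_0(x)\le2^x=A_2(x)$. By induction on $k$,
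$$\phi_k(x)\le x\,A_{2k}^{(x)}(x)\le A_{2k}^{(2x+1)}(1)=A_{2k+1}(2x+1)\le A_{2k+2}(x).$$
Thus $f(d,1)=\phi_{d-1}(M)\le A_{2d}(M)$, which proves Lemma 3.1. $\square$
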